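# The Motzkin–Straus Values of Bounded Morse Index Are Well Ordered

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A$ be the adjacency matrix of a graph. Gibbons, Hearn, Pardalos and Ramana showed that at a second order point of the program $\max\{x^TAx/2 \mid e^Tx=1,\ x\ge0\}$, the Lagrange multiplier $x^TAx$ has the form $1-1/l$ with $l$ an integer. At a first order point it can be any rational number in $[0,1)$. We study the intermediate sets $\Lambda_r$, consisting of the multipliers, over all graphs, of first order points of Morse index at most $r$.

For each fixed $r$, we prove that $\Lambda_r$ is well ordered, and that only finitely many graphs support a nondegenerate such point with a given multiplier. The order type of $\Lambda_r$ is $\boldsymbol\omega^{d(r)}$, where $d(r)\le \mathrm{NPO}(r+1)\le d(5r+2)$. Here $\mathrm{NPO}(k)$ is the least number of vertices that forces a graph to have $k$ nonpositive eigenvalues. The first three order types are $\boldsymbol\omega$, $\boldsymbol\omega^3$ and $\boldsymbol\omega^6$. We also determine $\Lambda_1$ and the least positive element of every $\Lambda_r$, and show that membership of a rational number in $\Lambda_r$ is decidable.

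## 1 Introduction

### 1.1 The Problem of Interest

For a graph $G$ with adjacency matrix $A$, the Motzkin–Straus program [10] is

$$\boxed{\begin{array}{ll}\max & x^TAx/2\\ \text{s.t.} & e^Tx=1\\ & x\ge 0.\end{array}}\tag{P}$$

Its optimal value is $(1-1/\omega(G))/2$, where $\omega(G)$ is the clique number. Gibbons, Hearn, Pardalos and Ramana [8, Theorem 1] found that values of this form already arise from the second order necessary conditions.

**Proposition 1** *At a second order point of* **P**, *the multiplier of the constraint $e^Tx=1$ equals $1-1/l$ for some positive integer $l$.*

The first order conditions alone give no such restriction. The uniform vector on a $2p$-regular graph with $2q$ vertices is a first order point with multiplier $p/q$.

We ask how much of Proposition 1 survives at saddle points, where the second order conditions fail in a bounded number $r$ of directions. Letting $G$ range over all graphs, we show the following for each fixed $r$.

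1. Immediately to the right of every number there is an interval containing no multiplier of such a point (Theorem 1).
2. Each multiplier comes from finitely many nondegenerate support graphs, and these can be listed (Theorems 1 and 5).
3. The order type of the set of multipliers is a finite power of the first infinite ordinal. The exponent agrees, up to a linear change of argument, with a Ramsey-type function from spectral graph theory (Theorem 3).

The maximizers of **P** and of its regularization are studied in [2, 8, 11]. Beretta, Torcinovich and Pelillo [1] relate general first order points to the regularity and symmetry of their supports. We know of no earlier description of the set of values for any $r\ge1$. Gaps of the kind in item 1 are called *jumps* in extremal graph theory. For hypergraphs they can be absent even among global maxima, as Frankl and Rödl [7] showed.

### 1.2 Notation

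We write $A(F)$ for the adjacency matrix of a graph $F$, and $\partial(u)$ for the neighborhood of a vertex $u$. The all-ones vector and matrix are $e$ and $J$, the unit vectors are $e_u$, and $\chi(X)$ is the characteristic vector of $X$. We put $y(X)=\sum_{u\in X}y_u$ and denote the support of $x$ by $S(x)$.

For a symmetric matrix $B$, the number of negative eigenvalues is $n_-(B)$. The submatrix with rows $X$ and columns $Z$ is $B[X,Z]$, and $B[X]=B[X,X]$. The first infinite ordinal is $\boldsymbol\omega$.

The Ramsey number $R(a,b)$ is the least order that forces a clique of size $a$ or a stable set of size $b$. Following Charles, Farber, Johnson and Kennedy-Shaffer [3], $\mathrm{NPO}(k)$ is the least $n$ such that every graph with at least $n$ vertices has at least $k$ nonpositive adjacency eigenvalues. They prove that

$$\mathrm{NPO}(k)\le R(k+1,k),\qquad \mathrm{NPO}(k)=1,3,6,10\ \text{ for } k=1,2,3,4. \tag{1}$$

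### 1.3 First Order Points and Their Index

A feasible solution $x$ is a *first order point* with *multiplier* $\lambda$ if $Ax\le\lambda e$, with equality on $S(x)$. Necessarily $\lambda=x^TAx\in[0,1)$. Let

$$Y(x)=\{z\mid e^Tz=0,\ z_u=0\ \ \forall\, u\notin S(x)\}.$$

The *(Morse) index* of $x$ is the largest dimension of a subspace of $Y(x)$ on which $z^TAz$ is positive definite. The point is *nondegenerate* if this quadratic form is nonsingular on $Y(x)$. The second order points of [8] are exactly the first order points of index zero.

Let $\Lambda_r$ be the set of multipliers of first order points of index at most $r$, degenerate or not, over all graphs. Multipliers are rational by Lemma 4 below, so

$$\{1-1/l\mid l\ge1\}=\Lambda_0\subset\Lambda_1\subset\Lambda_2\subset\cdots,\qquad \bigcup_r\Lambda_r=\mathbb Q\cap[0,1).$$

It is convenient to use the increasing change of variable $\kappa=1/(1-\lambda)$, which sends the uniform vector on a clique to the size of that clique. The image of $\Lambda_r$ is denoted by $\mathcal K_r$.

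### 1.4 Outline of the Paper

In §2, we bound the number of distinct neighborhoods in a graph under an inertia condition. This reduces the problem in §3 to finitely many parametrized families, and the well ordering follows. Index one is treated in §4 and the order type in §5. The lengths of the jumps and the recognition of values are the subjects of §6 and §7.

## 2 A Key Inertia Lemma

We begin with two facts about matrices.

**Lemma 1** *Let $B$ be symmetric, and let $W$ be a subspace on which $z^TBz\le0$. If $W\cap\ker B=\{0\}$, then $\dim W\le n_-(B)$.*

**Proof:** Let $W'$ be spanned by the eigenvectors of $B$ with nonnegative eigenvalues. A vector $z\in W\cap W'$ has $z^TBz=0$, hence $Bz=0$, hence $z=0$. Since $W'$ has codimension $n_-(B)$, the bound follows. □

The next proof uses the classical principle, going back to Kronecker and Fekete [6], that few algebraic integers fit in a short interval together with their conjugates.

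**Lemma 2** *If a nonsingular $k\times k$ zero-one matrix $N$ has at most $r$ singular values in $[1,\infty)$, then $2^{k-r}\le k^{2r}$.*

**Proof:** The eigenvalues $s$ of $Q=N^TN$ lie in $(0,k^2]$. The product of the nonzero eigenvalues of the integer matrix $Q-Q^2$ is, up to sign, a coefficient of its characteristic polynomial. Its absolute value is therefore at least 1.

At least $k-r$ of the numbers $s$ lie in $(0,1)$, and for these $0<s-s^2\le1/4$. The others satisfy $|s-s^2|\le k^4$. Thus $1\le4^{-(k-r)}k^{4r}$. □

Let $g$ be the least positive integer with $2^{g-r}>g^{2r}$, and put

$$t(r)=2^{R(r+2,\,R(r+2,g))}.$$

**Lemma 3** *Let $H$ be a graph such that $M=I+A(H)$ is nonsingular and $n_-(M)\le r$. Then the vertices of $H$ have at most $t(r)$ distinct neighborhoods.*

**Proof:** By Lemma 1, no principal submatrix of $M$ has more than $r$ nonpositive eigenvalues. This has two consequences.

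(a) $H$ has no clique of size $r+2$, because the corresponding submatrix $J$ has $r+1$ zero eigenvalues.

(b) There are no disjoint stable sets $X,Z$ of size $g$ with $N=A(H)[X,Z]$ nonsingular. Indeed, the eigenvalues of $M[X\cup Z]$ are $1\pm\sigma$, where $\sigma$ runs over the singular values of $N$. At most $r$ of these singular values can be 1 or more, which contradicts Lemma 2.

Let $s=R(r+2,g)$, and suppose that $A(H)$ has $R(r+2,s)$ linearly independent rows. By (a), the vertices indexing them include a stable set $X_0$ of size $s$. The rows of $X_0$ are independent and vanish on $X_0$. Hence $A(H)[X_0,Z_0]$ is nonsingular for some $s$-element set $Z_0$ disjoint from $X_0$.

By (a) again, $Z_0$ contains a stable set $Z$ of size $g$. The columns of $A(H)[X_0,Z]$ are independent, so $A(H)[X,Z]$ is nonsingular for some $g$-element set $X\subset X_0$. This contradicts (b).

Thus $A(H)$ has rank less than $R(r+2,s)$. Each row is determined by its zero-one entries in a set of basis columns, and the lemma follows. □

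Torgašev [13] proved the analogous finiteness statement under a bound on $n_-(A(H))$. Lemma 3 instead bounds the number of eigenvalues of $A(H)$ that are at most $-1$, and allows any number in $(-1,0)$.

## 3 Well Ordering

### 3.1 Admissible Graphs

Call a graph $H$ *$r$-admissible* if $M=I+A(H)$ is nonsingular, $n_-(M)\le r$ and $M^{-1}e>0$. Its *value* is $\kappa(H)=e^TM^{-1}e$.

**Lemma 4** *The following hold.*

1. *Let $x$ be a first order point with multiplier $\lambda$. Let $H$ be the complement of the subgraph induced by $S(x)$, and let $M=I+A(H)$. Then the index of $x$ is $n_-(M)$, and $x$ is nondegenerate if and only if $M$ is nonsingular. In the nondegenerate case, $H$ is $n_-(M)$-admissible with value $1/(1-\lambda)$.*
2. *$\mathcal K_r$ is the set of values of $r$-admissible graphs.*

**Proof:**

*Proof of 1.* Restrict all vectors to $S(x)$. Since $M=J-A[S(x)]$, the positive vector $y=x/(1-\lambda)$ satisfies

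$$My=e,\qquad y^TMy=e^Ty=1/(1-\lambda)>0.$$

For $z\in Y(x)$ we have $z^TMy=0$ and $z^TMz=-z^TAz$. So the form of $M$ is the orthogonal sum of a positive form on the line through $y$ and the form of $-A$ on $Y(x)$. This gives all the assertions.

*Proof of 2.* Start from a point of index at most $r$, with $H$ and $y$ as above. If $Mz=0$ and $z\ne0$, then $e^Tz=y^TMz=0$, so $z$ has a negative entry. Move $y$ in the direction $z$ until some coordinates vanish, and delete those vertices. This preserves $My=e$ and the sum $e^Ty$. By interlacing, it does not increase $n_-(M)$. Repeating the step yields an $r$-admissible graph of value $1/(1-\lambda)$.

Conversely, let $H$ be $r$-admissible. Then $x=M^{-1}e/\kappa(H)$ is a first order point for the complement of $H$, with multiplier $1-1/\kappa(H)$. Its index is at most $r$ by part 1. □

### 3.2 Patterns

A *pattern* $(F,\varepsilon)$ is a graph $F$ without isolated vertices, together with numbers $\varepsilon_i\in\{0,1,\frac12,\frac13,\dots\}$ indexed by its vertices. Its matrix is

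$$B=A(F)+\operatorname{diag}(\varepsilon).$$

The pattern is *$r$-admissible* if $B$ is nonsingular, $n_-(B)\le r$ and $B^{-1}e>0$. Its *value* is then $e^TB^{-1}e$. The pattern with no vertices is regarded as admissible, with value 0.

If $\varepsilon>0$, the *blow-up* of the pattern is obtained by replacing each vertex $i$ by a stable set of $1/\varepsilon_i$ vertices, and each edge by a complete bipartite graph. A zero entry of $\varepsilon$ may be thought of as an infinite stable set. Let $\mathcal C_r$ be the set of values of $r$-admissible patterns with $\varepsilon>0$.

**Lemma 5** *The $r$-admissible graphs without isolated vertices are exactly the blow-ups of the $r$-admissible patterns with $\varepsilon>0$, and the values agree. The pattern can always be chosen with at most $t(r)$ vertices. Moreover,*

$$\mathcal K_r=\{l+c\mid l\in\mathbb Z_{\ge0},\ c\in\mathcal C_r\}\setminus\{0\}.\tag{2}$$

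**Proof:** Let $H$ be the blow-up of $(F,\varepsilon)$. Given $w$, let $\hat w$ have the entry $\varepsilon_iw_i$ at every copy of $i$. Then $M\hat w$ has the entry $(Bw)_i$ at every copy of $i$. Also $e^T\hat w=e^Tw$ and $\hat w^TM\hat w=w^TBw$.

On the vectors that sum to zero over each stable set of copies, $M$ acts as the identity. Hence $M$ is congruent to $B\oplus I$, and admissibility and value carry over in both directions.

Grouping vertices with equal neighborhoods exhibits any graph without isolated vertices as a blow-up, and Lemma 3 bounds the number of groups. Finally, an isolated vertex adds a diagonal block $(1)$ to $M$ and adds 1 to the value. This gives (2). □

The following comparison is where nonnegativity of the solutions is essential.

**Lemma 6** *Let $(F,\varepsilon)$ be a pattern, and obtain $\varepsilon^*$ by setting the entries indexed by a set $U$ to zero. Let $B$ and $B^*$ be the two matrices, and suppose that $By=e=B^*y^*$. Then*

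$$e^Ty^*-e^Ty=\sum_{u\in U}\varepsilon_u\,y_u\,y^*_u.\tag{3}$$

*If in addition $(F,\varepsilon)$ is $r$-admissible, $y^*\ge0$, $U\neq\emptyset$ and $\varepsilon_u>0$ for all $u\in U$, then $e^Ty<e^Ty^*$.*

**Proof:** We have $e^Ty^*=y^TBy^*$ and $e^Ty=y^TB^*y^*$. Subtracting gives (3).

Under the additional hypotheses, every term in (3) is nonnegative. If all of them vanish, then $y^*$ is zero on $U$, so $By^*=B^*y^*=e$. This forces $y^*=y>0$, a contradiction. □

To pass to limits, we must allow singular matrices and zero coordinates. An *$r$-triple* $(F,\varepsilon,y)$ is a pattern with at most $t(r)$ vertices and $n_-(B)\le r$, together with a solution $y\ge0$ of $By=e$. Its value is $e^Ty$. Each vertex $i$ has a neighbor $j$, so

$$0\le y_i\le(By)_j=1.\tag{4}$$

In particular, $\mathcal C_r\subset[0,t(r)]$.

**Lemma 7** *Every sequence of $r$-triples has a subsequence $(F,\varepsilon^k,y^k)$ that converges to an $r$-triple $(F,\varepsilon^*,y^*)$ and has the following properties:*

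- *the graph $F$ and the zero set $T$ of $\varepsilon^k$ do not depend on $k$;*
- *the zero set of $\varepsilon^*$ is a disjoint union $T\cup U$;*
- *$\varepsilon^k$ and $\varepsilon^*$ agree outside $U$.*

**Proof:** There are finitely many choices of $F$ and $T$. The vectors $y$ are bounded by (4). The set $\{0,1,\frac12,\dots\}$ is compact, and its nonzero points are isolated. The conditions $y\ge0$, $By=e$ and $n_-(B)\le r$ are closed. □

### 3.3 The Jump Theorem

**Theorem 1** *Fix $r\ge0$.*

1. *$\Lambda_r$ is well ordered. Thus for every $\lambda\in[0,1)$ there is a $\delta>0$ such that, in every graph, no first order point of index at most $r$ has its multiplier in $(\lambda,\lambda+\delta)$.*
2. *For every $\lambda$, only finitely many graphs, up to isomorphism, are induced by the support of a nondegenerate first order point of index at most $r$ with multiplier $\lambda$.*

**Proof:** Suppose that either statement fails. By Lemma 4, there is an infinite sequence of pairwise nonisomorphic $r$-admissible graphs whose values are nonincreasing. The number of isolated vertices is at most the value. Passing to a subsequence, we may assume that this number is constant, and then delete these vertices.

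By Lemma 5, the graphs are now blow-ups of distinct $r$-admissible patterns with at most $t(r)$ vertices. Apply Lemma 7 to the corresponding triples. Here $T=\emptyset$, and $U\ne\emptyset$ because the patterns are distinct.

Lemma 6 gives $e^Ty^k<e^Ty^*$ for every $k$. On the other hand, $e^Ty^k\to e^Ty^*$. A nonincreasing sequence cannot converge to its limit from strictly below. □

Nondegeneracy is needed in part 2, since every complete $l$-partite graph supports a point of index zero with multiplier $1-1/l$.

The outline of this proof, in which values approach those of limiting objects from below, is borrowed from the Jørgensen–Thurston theorem on volumes of hyperbolic 3-manifolds; see [9].

## 4 Saddle Points of Index One

For $r=1$ the values can be written down. The relevant support graphs have two positive eigenvalues, and such graphs are classified in [4]; see also Petrović [12]. Positivity of the solution allows a short direct argument.

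**Theorem 2** *A first order point $x$ is nondegenerate of index one if and only if $S(x)$ is a disjoint union of cliques $L,X,Z$ such that*

1. *$|L|=l\ge0$, $|X|=a\ge2$ and $|Z|=b\ge2$;*
2. *every vertex of $L$ is adjacent to every vertex of $X\cup Z$;*
3. *there are no edges between $X$ and $Z$.*

*The set $\mathcal K_1$ consists of the positive integers and the numbers*

$$l+2-\frac{a+b-2}{ab-1},\qquad l\ge0,\quad a,b\ge2.\tag{5}$$

**Proof:** By Lemma 4, it suffices to find the 1-admissible graphs $H$. An edgeless graph has $M=I$, so the index is zero and the value is an integer. Otherwise, delete the $l$ isolated vertices.

By Lemma 1, no principal submatrix of $M$ has two nonpositive eigenvalues. This excludes the triangle, the 5-cycle and $2K_2$ as induced subgraphs. Every longer odd cycle contains an induced $2K_2$. So $H$ is bipartite, say with sides $X$ and $Z$.

Since $2K_2$ is excluded, the neighborhoods on each side are nested. In particular, some $u'\in X$ has $\partial(u')=Z$. Let $y=M^{-1}e$, and suppose that $u\in X$ and $v\in Z$ are nonadjacent in $H$. Comparing the rows $u$ and $u'$ of $My=e$ gives

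$$y_u=y_{u'}+y(Z\setminus\partial(u))>y_v.$$

By symmetry $y_v>y_u$, which is impossible. Hence $H=K_{a,b}$.

This graph is the blow-up of the pattern with matrix $\begin{pmatrix}1/a&1\\1&1/b\end{pmatrix}$. The matrix is singular if $a=b=1$. Otherwise it has exactly one negative eigenvalue, and the solution of $By=e$ is

$$\left(\frac{a(b-1)}{ab-1},\ \frac{b(a-1)}{ab-1}\right).$$

This vector is positive exactly when $a,b\ge2$. Adding its coordinates and restoring the isolated vertices gives (5). Taking complements gives the description of $S(x)$. □

## 5 The Order Type

**Theorem 3** *For every $r\ge0$, the order type of $\Lambda_r$ is $\boldsymbol\omega^{d(r)}$ for a positive integer $d(r)$. Moreover:*

1. *$d(r)\le\mathrm{NPO}(r+1)$.*
2. *$d(0)=1$, $d(1)=3$, $d(2)=6$, and $9\le d(3)\le10$.*
3. *If $r\ge1$ and $k=\lceil\log_2(\mathrm{NPO}(r+1)-1)\rceil$, then $d(r+2k+2)\ge\mathrm{NPO}(r+1)$. In particular, $d(5r+2)\ge\mathrm{NPO}(r+1)$ for all $r\ge0$.*

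For $X\subset\mathbb R$, let $X^{(0)}$ be its closure, and let $X^{(j+1)}$ be the set of accumulation points of $X^{(j)}$. We use a standard fact, proved by induction on $j$: if $X$ is bounded and well ordered, then $X^{(j)}\neq\emptyset$ if and only if the order type of $X$ is at least $\boldsymbol\omega^j$.

The next two lemmas bound the number of times that limits can be taken in $\mathcal C_r$.

**Lemma 8** *If $j=\mathrm{NPO}(r+1)$, then $\mathcal C_r^{(j)}=\emptyset$.*

**Proof:** Define the *depth* of an $r$-triple to be the rank of the rows of $A(F)$ indexed by the zero set $T$ of $\varepsilon$. Let $\mathcal D_i$ be the set of values of $r$-triples of depth at least $i$. By Lemma 7, each $\mathcal D_i$ is closed. By Lemma 5, $\mathcal C_r\subset\mathcal D_0$. It therefore suffices to prove two claims.

*Claim 1: every accumulation point $c$ of $\mathcal D_i$ lies in $\mathcal D_{i+1}$.*

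Take triples of depth at least $i$ whose values tend to $c$ and differ from $c$. Apply Lemma 7, and let $B^k$ and $B^*$ be the matrices of the resulting patterns. The limit triple has value $c$.

Suppose that its depth is at most $i$. Then each row of $A(F)$ indexed by $u\in U$ is a combination of the rows indexed by $T$. So there is a vector $z$ supported in $T\cup\{u\}$ with $z_u=1$ and $A(F)z=0$. It satisfies $B^*z=0$ and $B^kz=\varepsilon^k_ue_u$. Consequently,

$$\varepsilon_u^ky^k_u=(y^k)^TB^kz=e^Tz=(y^*)^TB^*z=0.$$

This holds for all $u\in U$, so (3) gives $e^Ty^k=c$. The contradiction proves the claim.

*Claim 2: every $r$-triple has depth less than $\mathrm{NPO}(r+1)$.*

Let $T'\subset T$ index linearly independent rows of $A(F)$. These are also rows of $B$, so no nonzero vector supported in $T'$ lies in $\ker B$.

Apply Lemma 1 to the span of the eigenvectors of $B[T']=A(F)[T']$ with nonpositive eigenvalues. It shows that the subgraph induced by $T'$ has at most $r$ nonpositive eigenvalues. Hence $|T'|<\mathrm{NPO}(r+1)$. □

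**Lemma 9** *If an $r$-admissible pattern has exactly $j$ zero entries, then its value lies in $\mathcal C_r^{(j)}$.*

**Proof:** We use induction on $j$, the case $j=0$ being the definition of $\mathcal C_r$. Replace one zero entry by $1/m$. For large $m$ the pattern remains $r$-admissible, so its value lies in $\mathcal C_r^{(j-1)}$. As $m\to\infty$, these values tend to the original value. By Lemma 6, they are all different from it. □

**Proof of Theorem 3:** Let $d=d(r)$ be the least $j$ with $\mathcal C_r^{(j)}=\emptyset$. It is positive and nondecreasing in $r$. By Lemma 8, it is finite and satisfies part 1.

By (2), each bounded part of $\mathcal K_r$ lies in finitely many translates of $\mathcal C_r$. Its $d$-th derived set is therefore empty, and its order type is less than $\boldsymbol\omega^d$. Hence $\mathcal K_r$ has order type at most $\boldsymbol\omega^d$.

On the other hand, $\mathcal K_r$ contains infinitely many translates of $\mathcal C_r$ lying in disjoint intervals. Each has order type at least $\boldsymbol\omega^{d-1}$. So $\mathcal K_r$, and with it $\Lambda_r$, has order type exactly $\boldsymbol\omega^d$.

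*Proof of 2.* The upper bounds follow from part 1 and (1).

For the lower bounds, let $F$ be a regular graph on $n$ vertices whose adjacency matrix is nonsingular with $r$ negative eigenvalues. Then $(F,0)$ is $r$-admissible, so $d(r)\ge n+1$ by Lemma 9.

Take $F=K_2$ for $r=1$, and the 5-cycle for $r=2$. For $r=3$, take the 8-cycle with its four long diagonals. Its eigenvalues are $3$, $-1$, and each of $1$, $-1+\sqrt2$, $-1-\sqrt2$ twice.

*Proof of 3.* Let $F_0$ be a graph on $n=\mathrm{NPO}(r+1)-1$ vertices with at most $r$ nonpositive eigenvalues. The linear system of $F_0$ need not have a positive solution. We repair this in three steps.

**Step 1: equalizing the degrees.** Form $F_1$ by adding pairwise nonadjacent vertices $p_0,\dots,p_{k-1}$. Join $p_j$ to a vertex $v$ of $F_0$ when the coefficient of $2^j$ in the binary expansion of $n-1-\deg_{F_0}(v)$ is 1. Let $w$ equal 1 on $F_0$ and $2^j$ at $p_j$. Then

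$$(A(F_1)w)_v=n-1\qquad\text{for every vertex } v \text{ of } F_0.$$

Let $A(F_1)$ have $q$ negative and $q_0$ zero eigenvalues. By interlacing, $q+q_0\le r+k$.

**Step 2: removing the kernel.** A symmetric matrix has a nonsingular principal submatrix whose order is its rank. So we can choose a set $Z$ of $q_0$ vertices whose deletion leaves a nonsingular principal submatrix of $A(F_1)$. The Schur complement of this submatrix in $A(F_1)$ is zero. Its Schur complement in

$$B_1=A(F_1)+\operatorname{diag}(\chi(Z))$$

is therefore $I$. Thus $B_1$ is nonsingular and $n_-(B_1)=q$.

Since $B_1$ has no zero row, the entries of $B_1w$ are positive integers. On $F_0$ they equal $n-1$ or $n$. So they take $h\le k+2$ distinct values $a_1,\dots,a_h$. Let $X_1,\dots,X_h$ be the corresponding level sets.

**Step 3: making the solution positive.** Let $m$ be a large common multiple of the $a_i$. For each $i$, add two adjacent vertices $u_i,v_i$, and join $u_i$ to all of $X_i$. Set $\varepsilon=\chi(Z)$ on $F_1$, $\varepsilon_{u_i}=0$ and $\varepsilon_{v_i}=a_i/m$. This defines a pattern, with matrix $B$.

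Each block $B[\{u_i,v_i\}]$ has determinant $-1$. The Schur complement of these blocks in $B$ is

$$B_2=B_1+\frac1m\sum_{i=1}^h a_i\,\chi(X_i)\chi(X_i)^T.$$

For large $m$, it follows that $B$ is nonsingular and $n_-(B)=q+h$. Write $y'$ for the restriction of $y$ to $F_1$. The system $By=e$ reads

$$y_{v_i}=1-y'(X_i),\qquad y_{u_i}=1-\frac{a_i}{m}\,y_{v_i},\qquad B_2\,y'=\frac1m B_1w.$$

As $m\to\infty$, we obtain $my'\to w$, $y_{u_i}\to1$ and $y_{v_i}\to1$. Hence $y>0$ for large $m$.

Finally, add $q_0$ disjoint edges with $\varepsilon=0$ at their ends. Each contributes one negative eigenvalue and two solution entries equal to 1. The resulting pattern has $q+h+q_0\le r+2k+2$ negative eigenvalues. Its number of zero entries is $(n+k-q_0)+h+2q_0\ge n$. Lemma 9 now gives $d(r+2k+2)\ge n+1$.

By (1) and the Erdős–Szekeres bound, $n<R(r+2,r+1)\le\binom{2r+1}{r}\le4^r$. Thus $k\le2r$, which gives the last assertion for $r\ge1$. For $r=0$ it is trivial. □

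**Corollary 1** *The function $d$ is bounded by a polynomial if and only if $\mathrm{NPO}$ is. Moreover, $d(r)$ is not $O(r^2)$.*

**Proof:** The first statement is immediate from parts 1 and 3. For the second, Elphick, Kumar, Pragada and Spier [5], answering a question of Mohar, showed that the order of a graph with $k$ nonpositive eigenvalues need not be $O(k^2)$. Now apply part 3. □

## 6 The Lengths of the Jumps

The jump at zero has length of order $1/r$, but other jumps are far shorter.

**Theorem 4** *For every $r\ge0$:*

1. *The least positive element of $\Lambda_r$ is $1/(2r+2)$.*
2. *$\Lambda_r$ meets the interval $\left(\frac1{r+2},\ \frac1{r+2}+2^{-2^r}\right)$.*

**Proof:** Let $x$ be a first order point with multiplier $\lambda>0$, and restrict $A$ and $x$ to $S(x)$. The line through $x$ is $A$-orthogonal to $Y(x)$, and $x^TAx>0$. So the number of positive eigenvalues of $A$ is one more than the index of $x$.

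*Proof of 1.* Let the index be at most $r$. The matrix $P=\lambda^{-1}A\operatorname{diag}(x)$ is stochastic, and it is similar to a symmetric matrix congruent to $A$. Its eigenvalues $\theta$ therefore lie in $[-1,1]$, and at most $r+1$ of them are positive.

We have $\operatorname{tr}P=0$ and $\operatorname{tr}P^2=\lambda^{-2}x^TAx=1/\lambda$. Since $\theta+\theta^2\le0$ on $[-1,0]$,

$$\frac1\lambda=\sum_\theta(\theta+\theta^2)\le2(r+1).$$

The uniform vector on $r+1$ disjoint edges attains equality.

*Proof of 2.* Let $s_1=2$ and $s_{i+1}=s_i^2-s_i+1$ be Sylvester's sequence. By induction,

$$\sum_{i=1}^{r+1}\frac1{s_i}=1-\eta,\qquad\text{where }\ \eta=\frac1{s_{r+2}-1}\le2^{-2^r}.$$

Let $G$ be the disjoint union of cliques of sizes $s_1+1,\dots,s_{r+1}+1$. It has $r+1$ positive eigenvalues. Put $\lambda=1/(r+2-\eta)$, and give each vertex of the $i$-th clique the weight $\lambda/s_i$.

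These weights sum to 1 and satisfy $Ax=\lambda e$. So $\lambda\in\Lambda_r$, and $0<\lambda-1/(r+2)<\eta$. □

## 7 Recognition of Values

The index of a given rational first order point is found by an inertia computation. Deciding whether a given number occurs as a multiplier involves all graphs at once. The finiteness in Theorem 1 can nevertheless be made effective.

**Theorem 5** *There is an algorithm that, given $r$ and a rational $\lambda\in[0,1)$, lists all $r$-admissible graphs of value $1/(1-\lambda)$. In particular, it decides whether $\lambda\in\Lambda_r$.*

**Proof:** By Lemma 5, there are finitely many choices for the number $l$ of isolated vertices and for the graph $F$ of the pattern. Fix one choice and put $c=1/(1-\lambda)-l$. We seek all $\varepsilon>0$ for which $(F,\varepsilon)$ is $r$-admissible with value $c$.

Suppose that $\varepsilon$ has been fixed outside a set $U$, which is initially the whole vertex set of $F$. Proceed as follows.

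1. If $U=\emptyset$, test the pattern directly.
2. Otherwise, let $B^*$ be the matrix obtained by taking $\varepsilon=0$ on $U$. Solve the linear program
$$\eta=\min\{\|B^*y-e\|_\infty\mid 0\le y\le e,\ e^Ty=c\}.$$
3. If it is infeasible or $\eta=0$, discard this branch.
4. Otherwise, for each $u\in U$ and each positive integer $m\le1/\eta$, set $\varepsilon_u=1/m$ and continue with $U\setminus\{u\}$.

The search tree has finite depth and finite branching, so the procedure terminates.

For correctness, suppose that the partial assignment extends to an $r$-admissible pattern of value $c$, with solution $y$. By (4), $y$ is feasible in Step 2 and has objective value at most $\max_{u\in U}\varepsilon_u$. By Lemma 6, no nonnegative solution of $B^*y^*=e$ has coordinate sum $c$. Hence $0<\eta\le\max_{u\in U}\varepsilon_u$, and one of the branches in Step 4 agrees with the extension. □

## 8 Concluding Remarks

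At every fixed Morse index, the discreteness in Proposition 1 survives as well ordering. The following questions remain open.

- We have not determined $d(r)$ for any $r\ge3$. Is $d(3)$ equal to 9 or to 10?
- Theorem 4 shows that some jumps are doubly exponentially short in $r$. Is there a matching lower bound at rationals whose denominators are polynomial in $r$? The bound $t(r)$ used here is very large, and we make no claim of efficiency for Theorem 5.
- Does Theorem 1 extend to the weighted program of [8, §7], with arbitrary positive integer weights and the entries $(1/w_i+1/w_j)/2$ on nonadjacent pairs?
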